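\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cond}{\mathsf{cond}}
\newcommand{\so}{\sigma_{\mathsf{SO}}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Low Superposition Dimension with Dependent Inputs:\\
Quasi-Monte Carlo Lower Bounds and Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Jiang and Kirk used combinatorial discrepancy to integrate functions on $[0,1]^d$ whose interactions have order at most $s$. For unit smoothed-out variation, their mean squared error is $\widetilde O(d^s/n^2)$. This bound persists when the inputs are weakly dependent.

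We determine how far the factor $d^s$ can be improved for such inputs, for fixed $s\ge2$, large $d$ and $d^s\le n\le\exp(d^{1/5})$, up to powers of $\log n$. No rule with nonnegative weights improves it, wherever the nodes are placed, even when all $s$-dimensional marginal densities are $1+o(1)$. If these marginals are known, negative weights improve it to $d^{s-1}$, and no adaptive or nonlinear algorithm does better. For $s=2$ we find the whole trade-off: with expected total absolute weight $W$, the optimal error is $d^2/(n^2\min\{d,W^2\})$. The hard input distributions depend on $n$ and are not exactly uniform.
\end{abstract}

\section{Introduction}

Many problems in statistics, finance and uncertainty quantification ask for an integral
\[
\mu(f):=\int_{[0,1]^d}f\,d\mu,
\]
where $d$ is large and $\mu$ is the law of the inputs. \emph{Monte Carlo (MC) methods} average $f$ over $n$ independent and identically distributed (IID) samples and have mean squared error of order $1/n$. \emph{Quasi-Monte Carlo (QMC) methods} use more evenly spread nodes and aim for $1/n^2$. In high dimension this takes some structure in $f$. A common assumption is low \emph{superposition dimension}: $f$ belongs to, or is close to, the class $\F_s$ of sums of square-integrable functions of at most $s$ variables.

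\subsection{Transference and Superposition Dimension}

Bansal and Jiang \cite{BJ25} obtain QMC points by repeatedly halving $n^2$ IID samples with low-discrepancy colorings. Their error is controlled by the \emph{smoothed-out variation}, which we normalize as in \cite{CJK25}:
\[
\so(f)^2:=\sum_{k\in\mathbb Z^d}|\widehat f(k)|^2\Big(\prod_{j=1}^d(1+|k_j|)-1\Big).
\]
Chen, Jiang and Kirk \cite[Theorem 3.3]{CJK25} adapted this \emph{transference} method to $\F_s$. For uniform $\mu$ they proved the mean squared error bound
\begin{equation}\label{eq:cjk}
O_s\big(d^s(\log (dn))^{s+1}\,\so(f)^2/n^2\big),\qquad f\in\F_s .
\end{equation}
Later work simplified the analysis \cite{CJJ26} and reduced the number of samples \cite{EJJ26}, in fixed dimension.

The factor $d^s$ decides when \eqref{eq:cjk} is useful, since the bound improves on MC only for $n>d^s$. For the uniform law, algebraic point sets have a smaller factor (Remark~\ref{rem:uniform}). The attraction of transference is that it works from samples, and so does not rely on independent inputs. We ask whether any method that tolerates dependence can do better than $d^s$.

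\subsection{Dependent Inputs}

Fix $s\ge2$ and $\kappa\ge3$. Positive constants $c,C,d_0$ depend only on $s$ and $\kappa$. We write $L:=\log n$, and $\|\cdot\|$ for the Lebesgue $L^2$ norm. Let $\M$ be the class of laws $\mu$ on $[0,1)^d$ such that
\begin{itemize}
\item[(M1)] every $s$-dimensional marginal has density at most $\kappa$;
\item[(M2)] $\mu(g^2)\le\kappa\|g\|^2$ for every additive function $g\in\F_1$.
\end{itemize}
A \emph{rule} is a random functional $Q(f)=\sum_{i=1}^nw_if(x_i)$ whose nodes and weights may depend on $\mu$ but not on $f$. Its \emph{condition number} is $\cond(Q):=\E\sum_i|w_i|$. An \emph{algorithm} may choose its $n$ nodes adaptively and combine the values in any measurable way. In both cases, $\Err(Q,\mu)$ is the least $A$ such that
\[
\E\big(Q(f)-\mu(f)\big)^2\le A\,\so(f)^2\quad\text{for all continuous periodic }f\in\F_s .
\]
A rule with finite $\Err$ is exact on constants. If its weights are nonnegative, it therefore has $\cond(Q)=1$.

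\smallskip\noindent\textbf{Non-Uniform Laws.}
Transference was applied to general laws in \cite{ABN17}. Ullrich \cite{Ull26} proves lower bounds for the worst law, for deterministic error on the Hardy--Krause class. Our question concerns randomized error and the power of $d$ at fixed interaction order.

\smallskip\noindent\textbf{Positive and Signed Weights.}
Neumayer, Sch\"afer and Ullrich \cite{NSU26} show that positive weights attain the bound that is optimal over all reproducing kernel Hilbert spaces of finite trace. This leaves room for a gap on a particular class. The closest precedent we know for our gap is in exact polynomial cubature. There, positive formulas can need almost one node per moment \cite{DK21}, whereas generic moments have complex decompositions with about $d$ times fewer terms \cite{AH95}. Those results do not give error rates.

\subsection{Our Contributions}

We first record that \eqref{eq:cjk} extends to $\M$. This is a routine adaptation of \cite{CJK25,CJJ26}.

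\begin{proposition}\label{prop:base}
For $\mu\in\M$ and $n\ge2$, some equal-weight rule on $n$ out of at most $2n^2$ IID samples has $\Err(Q,\mu)\le Cd^sL^{s+1}/n^2$.
\end{proposition}

Our first theorem shows that full knowledge of $\mu$, free placement of nodes and moderate negative weights together gain only logarithmic factors.

\begin{theorem}[Well-conditioned rules]\label{thm:stable}
Let $d\ge d_0$, $d^s\le n\le\exp(d^{1/5})$ and $1\le W\le c\,d^{(s-1)/2}L^{-3/2}$. There is $\mu\in\M$, with all $s$-dimensional marginal densities within $CWL^{3/2}d^{-(s-1)/2}$ of $1$, such that every $n$-node rule with $\cond(Q)\le W$ satisfies
\[
\Err(Q,\mu)\ge\frac{c\,d^s}{n^2\,(WL)^{2/(s-1)}} .
\]
\end{theorem}

The case $W=1$ covers every randomized QMC rule. Large negative weights do help, and they gain exactly one power of $d$.

\begin{theorem}[Unrestricted algorithms]\label{thm:signed}
Let $d\ge d_0$ and $n\ge d^s$.
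\begin{itemize}
\item[(a)] For every $\mu\in\M$ there is an $n$-node rule with
\[
\Err(Q,\mu)\le CL^{4s}d^{s-1}/n^2\qquad\text{and}\qquad\cond(Q)\le CL^{2s}d^{s/2}.
\]
It is built from IID samples and the $s$-dimensional marginals of $\mu$.
\item[(b)] There is $\mu\in\M$ for which every algorithm with $n$ evaluations has $\Err(Q,\mu)\ge cL^{-3}d^{s-1}/n^2$.
\end{itemize}
\end{theorem}

For pairwise interactions, the case used in the option pricing experiment of \cite{CJK25}, the two lower bounds are sharp at every condition number.

\begin{theorem}[The trade-off for $s=2$]\label{thm:pairs}
Let $s=2$, $d\ge d_0$ and $d^2\le n\le\exp(d^{1/5})$. For every $W\ge1$,
\[
\frac{cL^{-6}\,d^2}{n^2\min\{d,W^2\}}\le\sup_{\mu\in\M}\ \inf_{\cond(Q)\le W}\Err(Q,\mu)\le\frac{CL^{16}\,d^2}{n^2\min\{d,W^2\}},
\]
where the infimum is over $n$-node rules.
\end{theorem}

\noindent\textbf{Roadmap.}
Section~\ref{sec:hard} describes the hard laws and Section~\ref{sec:rules} the rules. Section~\ref{sec:discussion} lists what remains open. The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}.

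\section{The Hard Input Laws}\label{sec:hard}

\subsection{Notation}

Write $[d]=\{1,\dots,d\}$. For the lower bounds we may assume $d=sm$, since appending independent uniform coordinates preserves (M1) and (M2). Split $[d]$ into classes $J_1,\dots,J_s$ of size $m$. A \emph{transversal} is a set with exactly one coordinate in each class.

Divide $[0,1)$ into $q$ equal \emph{intervals}, and each interval into two \emph{cells}. For an interval $I$, let $h_I$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put $\varphi_I(x)=\sin(2\pi qx)\ind_I(x)$. This function has mean zero, and $\sum_k|k||\widehat\varphi_I(k)|^2\le\|\varphi_I\|\|\varphi_I'\|/(2\pi)=1/2$. Hence
\begin{equation}\label{eq:bump}
\so\Big(\prod_{j\in u}\varphi_{I_j}(x_j)\Big)^2\le1\qquad\text{when }|u|=s.
\end{equation}
The cell averages of $\varphi_I$ are given by $(2/\pi)h_I$. We set $\gamma=(2/\pi)^s$.

\subsection{A Random Union of Cubes}

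A \emph{word} $\omega\in[2q]^d$ selects one cell in each coordinate, and thus a cube. The law in Theorem~\ref{thm:stable} is the equal mixture of the uniform laws on the cubes of $N$ IID uniform words $\omega^1,\dots,\omega^N$. The test functions are
\[
g_\omega(x):=\prod_{i=1}^s\frac1m\sum_{j\in J_i}\varphi_{\omega_j}(x_j),
\]
where $\varphi_{\omega_j}=\pm\varphi_I$ for the interval $I$ containing the cell $\omega_j$, with the sign that is positive on that cell. Different transversals contribute disjoint frequencies, so \eqref{eq:bump} gives $\so(g_\omega)^2\le m^{-s}$.

The integral $\mu(g_\omega)$ is about $\gamma/N$ at the chosen words and about $0$ at a fresh random word. An accurate rule must therefore distinguish the chosen words from fresh ones. Each node can be close to only a few chosen words. On the remaining words, a rule of small total weight cannot overfit. We prove this with the Rademacher bound for convex hulls that is familiar from boosting \cite{KP02}.

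\begin{remark}\label{rem:uniform}
Theorem~\ref{thm:stable} fails for the exactly uniform law. Take a scrambled and randomly shifted Faure net of size $n=b^r$, in a prime base $b\in[d,2d]$. Its gain coefficients vanish up to total digit level $r$ and are at most $e$ afterwards \cite{Owe97}. The level-$l$ part of $e^{2\pi ikx}$ has squared norm at most $\min\{1,Ck^2b^{2-2l}\}$. Summing over levels gives $\Err\le Cd^{s-1}/n^2$ with equal weights.
\end{remark}

\subsection{A Law with Random Moment Signs}

Let $\alpha$ range over the $M=(mq)^s$ choices of a transversal together with one interval for each of its coordinates. Let $h_\alpha$ and $\varphi_\alpha$ be the corresponding products. Write $\alpha=(\alpha',j,I)$, where $\alpha'$ describes the first $s-1$ classes and $j\in J_s$. Let $y$ denote the coordinates outside $J_s$. For IID signs $\varepsilon_\alpha$ and a small $\eta>0$, put
\[
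b_{j,I}(y):=\eta\sum_{\alpha'}\varepsilon_{(\alpha',j,I)}h_{\alpha'}(y),\qquad
\bar b_{j,I}:=b_{j,I}\,\ind\{|b_{j,I}|\le1/(2s)\}.
\]
The law in Theorem~\ref{thm:signed}(b) has density
\begin{equation}\label{eq:riesz}
\prod_{j\in J_s}\Big(1+\sum_I\bar b_{j,I}(y)h_I(x_j)\Big).
\end{equation}
Its moments $\mu(\varphi_\alpha)$ carry $M$ independent signs, while an $n$-node formula has $n(d+1)$ parameters. We compare the two by Warren's method of counting sign patterns \cite{War68}.

\begin{remark}
This law also limits the product-weight bound \cite[Theorem 1.1]{CJK25}. For weights $j^{-a}$ and $f\in\F_s$, the squared weighted variation used there is at most $d^{2as}\so(f)^2$. At $n=d^s$, Theorem~\ref{thm:signed}(b) thus gives the lower bound $cL^{-3}n^{-1-2a-1/s}$ in the weighted norm. As $s$ is arbitrary, no $a<1/2$ admits a dimension-free rate $n^{-2+o(1)}$ over all laws whose marginal on each set $u$ has density at most $(5/4)^{|u|}$.
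\end{remark}

\section{The Constructions}\label{sec:rules}

\subsection{Haar Blocks and Halving}

From now on intervals are dyadic, and level $l$ means length $2^{-l}$. Every $f\in\F_s$ has a Haar expansion $f=f_\emptyset+\sum_ha_hh$, where $h=\prod_{j\in u}h_{I_j}(x_j)$ has order $|u|\in[s]$. Put $K(h)=\|h\|^{-2}$. We write $f_u$ for the ANOVA components of $f$ under Lebesgue measure. By (M1) and Cauchy--Schwarz,
\begin{equation}\label{eq:crude}
\mu(g^2)\le Cd^t\|g\|^2\qquad(g\in\F_t,\ t\le s).
\end{equation}

A \emph{shape} of order $t\in[s]$ is a vector $\ell\in\mathbb Z_{\ge0}^t$, and $K(\ell):=2^{\ell_1+\dots+\ell_t}$. A coloring $\pi:[d]\to[t]$ has classes $J_i=\pi^{-1}(i)$. Let $f_{\pi,\ell}$ be the sum of those terms $a_hh$ whose coordinates form a transversal, with level $\ell_i$ in class $i$. Let $f_\ell$ be its average over a uniform coloring. A given $t$-set is a transversal with probability $p_\ell:=t!/t^t$, so
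\[
f=f_\emptyset+\sum_\ell f_\ell/p_\ell .
\]
Let $\tau_{j,l}$ act on functions by flipping binary digit $l+1$ of $x_j$, and define
\[
\Delta_{\pi,\ell}:=\prod_{i=1}^t\frac12\Big(1-\prod_{j\in J_i}\tau_{j,\ell_i}\Big),\qquad
V_\ell:=\max_\pi\|\Delta_{\pi,\ell}f\|^2 .
\]
One value of $\Delta_{\pi,\ell}f$ costs $2^t$ evaluations of $f$, with total absolute weight $1$.

\begin{lemma}\label{lem:haar}
For $f\in\F_s$, both $\sum_\ell K(\ell)V_\ell$ and $\sum_ha_h^2$ are at most $C\so(f)^2$.
\end{lemma}

\begin{lemma}[Transference]\label{lem:halve}
Let $\mu\in\M$ and $N\ge2$. From at most $2N^2$ IID samples one can select a random $N$-tuple $Z$ whose empirical measure $\mu_Z$ satisfies
\[
\E\big(\mu_Z(g)-\mu(g)\big)^2\le Cd^s(\log N)^{s+1}N^{-2}\sum_ha_h^2
\quad\text{for all }g=\sum_ha_hh\in\F_s .
\]
Each entry of $Z$ has law $\mu$, and any two entries have joint law at most $6\,\mu\otimes\mu$.
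\end{lemma}

These two lemmas give Proposition~\ref{prop:base}.

\subsection{The Signed Correction}

Draw IID samples $z_1,\dots,z_n$ from $\mu$, with empirical measure $\mu_n$, and put $\nu=\mu-\mu_n$. The Haar moments of $\nu$ can be computed from the marginals. We estimate the MC error $\nu(f)$ one shape at a time, using Algorithm~\ref{alg:correct}.

At the top order, ordinary importance weighting would use a weight made of $d^s$ terms. We instead bias each coordinate of the last class separately, so that each accounts for only $d^{s-1}$ terms. This device is a dual form of Littlewood's mixed-norm inequality \cite{Lit30}. Below, $\xi^u=\prod_{j\in u}\xi_j$.

\begin{algorithm}[H]
\caption{$\mathsf{Correct}$, for a shape $\ell$ of order $t$}\label{alg:correct}
\begin{algorithmic}[1]
\State Draw a uniform coloring $\pi:[d]\to[t]$ and a uniform $x\in[0,1)^d$.
\State Let $I_j\ni x_j$ be the interval of level $\ell_{\pi(j)}$.
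\State For $\xi\in\{\pm1\}^d$, form $x(\xi)$ by setting digit $\ell_{\pi(j)}+1$ of each $x_j$ to $(1-\xi_j)/2$.
\State For each transversal $u$, set $A_u\gets K(\ell)\,\nu\big(\prod_{j\in u}h_{I_j}\big)$.
\If{$t<s$}
\State Draw $\xi$ uniformly and set $\Omega\gets\sum_uA_u\xi^u$.
\Else
\State Relabel the colors so that $\ell_s$ is smallest. Draw $\xi_j$ uniformly for $j\notin J_s$.
\State For $j\in J_s$, set $b_j\gets\sum_vA_{v\cup\{j\}}\xi^v$, over transversals $v$ of $J_1,\dots,J_{s-1}$.
\State Set $\Omega\gets\max_j|b_j|$. Draw independent signs $\xi_j$, $j\in J_s$, with means $b_j/\Omega$.
\EndIf
\State \Return $Y=\Omega\cdot\Delta_{\pi,\ell}f(x(\xi))$ \Comment{$\max\emptyset=0/0=0$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Let $\mu\in\M$, $n\ge d$ and $K=K(\ell)\le nd$. Then $\E[Y\mid z_1,\dots,z_n]=\nu(f_\ell)$, and
\[
\E\,\Omega^2\le CL^{2s}d^{s-1}K/n,\qquad \E Y^2\le CL^{2s}d^{s-1}KV_\ell/n .
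\]
\end{lemma}

\subsection{Splicing for Pairwise Interactions}

The weight $\Omega$ grows with $K(\ell)$. For $s=2$, fine shapes can be handled with less weight by letting one node stand for $B$ points $z^1,\dots,z^B$.

\begin{algorithm}[H]
\caption{$\mathsf{Splice}$, for a shape $\ell$ of order $2$}\label{alg:splice}
\begin{algorithmic}[1]
\State Draw a uniform coloring $\pi$, uniform sources $\beta_j\in[B]$ and uniform signs $\epsilon_1,\dots,\epsilon_B$.
\State For each $\beta,j$, draw $x_j^\beta$ uniformly from the interval of level $\ell_{\pi(j)}+1$ containing $z_j^\beta$.
\State Set $x_j\gets x_j^{\beta_j}$, and flip its digit $\ell_{\pi(j)}+1$ if $\epsilon_{\beta_j}=-1$.
\State \Return $Y=B\cdot\Delta_{\pi,\ell}f(x)$ \Comment{all draws are independent}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:splice}
Let $s=2$, $\mu\in\M$ and $1\le B\le\sqrt d$. Suppose that each entry of $z=(z^1,\dots,z^B)$ has law $\mu$, and that any two have joint law at most $6\,\mu\otimes\mu$. Then
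\[
\E[Y\mid z]=\frac1B\sum_\beta f_\ell(z^\beta),\qquad \E\operatorname{Var}(Y\mid z)\le CdV_\ell .
\]
\end{lemma}

\section{Discussion}\label{sec:discussion}

The factor $d^s$ in \eqref{eq:cjk} is forced on every QMC method that tolerates a vanishing perturbation of the marginals. The one further power of $d$ that is available requires a condition number of at least $d^{(s-1)/2}$, up to logarithms. This may be a serious cost when the function values are noisy.

For $s\ge3$ we have not determined the trade-off between the two endpoints. In particular, our rule of optimal error has condition number $\widetilde O(d^{s/2})$, a factor $\sqrt d$ above the lower bound. We do not know whether Theorem~\ref{thm:signed}(a) needs (M2). We have counted function evaluations only, and have optimized neither the running time nor the powers of $\log n$.

\appendix
\section{Appendix}

Besides the scalar Chernoff and Hoeffding bounds, we use the following results. Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or vector.
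\begin{itemize}
\item[(T1)] \cite{LT91} Let $\omega,\omega^1,\dots,\omega^N$ be IID, let $\epsilon_i$ be independent uniform signs, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. For any bounded class of functions $G$,
\[
\E\sup_G\sum_i\big(\psi(G(\omega^i))-\E_\omega\psi(G(\omega))\big)\le4\,\E\sup_G\Big|\sum_i\epsilon_iG(\omega^i)\Big|.
\]
\item[(T2)] \cite{Tro12} For IID $X_i\in\mathbb R^D$ with $\E X_iX_i^\top=\mathrm{Id}$ and $|X_i|^2\le D$, we have $\frac1N\sum_{i\le N}X_iX_i^\top\preceq2\,\mathrm{Id}$ except with probability $De^{-N/(3D)}$.
\item[(T3)] \cite{Ver18} A $D\times D'$ matrix of IID uniform signs, with $D\ge D'$, has operator norm at most $C\sqrt D$ with probability at least $0.9$.
\item[(T4)] \cite{War68,Alo95} A list of $M\ge r$ polynomials of degree at most $k$ in $r$ real variables takes at most $(8ekM/r)^r$ sign patterns in $\{-,0,+\}^M$.
\item[(T5)] \cite{HSSZ24} For vectors with $|v_i|\le1$ there are mean-zero random signs $\chi_i$ such that $\E\langle\sum_i\chi_iv_i,\theta\rangle^2\le|\theta|^2$ for all $\theta$.
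\item[(T6)] \cite{OD14} A polynomial $P$ of degree $t$ in independent uniform signs has $\|P\|_p\le p^{t/2}\|P\|_2$ for $p\ge2$.
\item[(T7)] \cite{Pin94} For IID Euclidean vectors and $p\ge2$,
\[
\Big\|\sum_{i\le n}(X_i-\E X_i)\Big\|_p\le C\big(\sqrt{pn}\,\|X_1\|_2+pn^{1/p}\|X_1\|_p\big).
\]
\end{itemize}

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For a large constant $C_1$, put
\[
B=\big\lceil(C_1WL)^{1/(s-1)}\big\rceil,\qquad N=100Bn,\qquad\theta=dB^{s-1},\qquad\rho=\gamma/N .
\]
Let $q$ be the least integer with $M:=(mq)^s\ge dB^{2s-2}N$. Choosing the constant in the bound on $W$ after $C_1$, we have $e^{2s}\le B\le\sqrt d$. Since $n\ge d^s$, we get $q^s\ge dB^{2s-1}$. Hence
\begin{equation}\label{eq:params}
q\ge e^2B^2,\qquad q\ge14\,\theta^{1/s},\qquad M\le2^sdB^{2s-2}N .
\end{equation}
Also $\log M\le CL\le Cd^{1/5}$, with $C$ independent of $C_1$. Steps 1--4 below each establish a property of the random words that holds with probability at least $0.9$.

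\smallskip\noindent\textbf{Step 1: The law belongs to $\M$.}
The number of words in a given cell of an $s$-dimensional projection is binomial, with mean $N/(2q)^s\ge cd^{s-1}/B^{2s-2}$. There are at most $e^{CL}$ such cells. By Chernoff's bound, all these marginal densities are within
\[
C\sqrt L\,B^{s-1}d^{-(s-1)/2}\le CWL^{3/2}d^{-(s-1)/2}\le1
\]
of $1$.

For (M2), let $g=\sum_jg_j(x_j)$, and let $\bar g=\sum_j\bar g_j$ be its cell average. Coordinates are independent inside a cube, so
\[
\mu(g^2)=\frac1N\sum_i\bar g(\omega^i)^2+\sum_j\mu\big((g_j-\bar g_j)^2\big).
\]
The last sum is at most $2\|g-\bar g\|^2$. Additive step functions form a space of dimension $D\le2dq$. By symmetry, the squares of an orthonormal basis sum to $D$ at every point. From \eqref{eq:params},
\[
N/q\ge c(Nd/B^2)^{1-1/s}\ge cd^{s-1}(d/B)^{1-1/s}\ge cd^{5/4}.
\]
So (T2) bounds the first term by $2\|\bar g\|^2$ for all $g$, with probability $1-o(1)$.

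\smallskip\noindent\textbf{Step 2: A point is near few words.}
Let $a=a(x,\omega)$ count the coordinates in which $x_j$ and the cell $\omega_j$ lie in the same interval. Call $x$ and $\omega$ \emph{near} if $a>d/B$. For uniform $\omega$ we have $a\sim\mathrm{Bin}(d,1/q)$, so the probability of being near is
\[
p_0\le(eB/q)^{d/B}\le q^{-d/(2B)} .
\]
Since $d/B\ge\sqrt d$, we have $Np_0\le q^{-d/(4B)}\le0.01$. Nearness depends only on the intervals containing the $x_j$. Thus, except with probability $q^d(Np_0)^{8B}\le q^{-d}$, every $x$ is near fewer than $8B$ chosen words.

\smallskip\noindent\textbf{Step 3: The true integrals.}
Put $H(\omega)=\mu(g_\omega)$. The average of $g_\omega$ over its own cube is $\gamma$. Its average over an independent random cube has mean $0$ and second moment $\gamma^2/M$. Therefore
\[
\E\Big[\frac1N\sum_i(H(\omega^i)-\rho)^2+\E_\omega H(\omega)^2\Big]\le\frac2{NM}\le\frac2{dN^2}.
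\]
For $d\ge d_0$, Markov's inequality shows that the bracket is at most $(\rho/10)^2$ with probability at least $0.9$.

\smallskip\noindent\textbf{Step 4: Far nodes cannot overfit.}
Let $\tilde g_\omega(x)=g_\omega(x)\ind\{a\le d/B\}$. Fix $x$. Then $\E_\omega g_\omega(x)^2\le1/M$. The AM--GM inequality gives $|g_\omega(x)|\le(a/d)^s$, and so $\theta|\tilde g_\omega(x)|\le a$. Moreover, $\theta|\tilde g_\omega(x)|\le1$ unless
\[
a>a_0:=d\theta^{-1/s}=(d/B)^{1-1/s}\ge d^{1/4}.
\]
By \eqref{eq:params}, $\E e^{2a}\le e^{7d/q}\le e^{a_0/2}$. It follows that
\[
\E_\omega\big[\tilde g_\omega(x)^2e^{\theta|\tilde g_\omega(x)|}\big]\le e/M+\E[e^a;a>a_0]\le e/M+e^{-a_0/2}\le4/M .
\]
As $\cosh t\le1+\frac12t^2e^{|t|}$, a uniform sign $\epsilon$ satisfies $\E e^{\theta\epsilon\tilde g_\omega(x)}\le e^{2\theta^2/M}$.

Once the intervals containing the $x_j$ are fixed, $\tilde g_\omega(x)$ is affine in each $\sin(2\pi qx_j)$. The next supremum is therefore attained at one of the $(2q)^d$ cube centers, and
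\[
\E\sup_x\Big|\sum_i\epsilon_i\tilde g_{\omega^i}(x)\Big|\le\frac{\log(2(2q)^d)}\theta+\frac{2N\theta}M\le\frac{CL}{B^{s-1}}\le\frac C{C_1W}.
\]
Let $\mathcal Q$ be the set of deterministic $n$-node rules with $\sum_i|w_i|\le2W$. Apply (T1) to the functions $\omega\mapsto Q(\tilde g_\omega)$, $Q\in\mathcal Q$, with $\psi(t)=\min\{|t|,\rho\}$. The left side of \eqref{eq:uniform} below is nonnegative, since $0\in\mathcal Q$, and has expectation at most $C/(C_1N)$. For large $C_1$, with probability at least $0.9$,
\begin{equation}\label{eq:uniform}
\sup_{Q\in\mathcal Q}\Big(\frac1N\sum_i\psi(Q(\tilde g_{\omega^i}))-\E_\omega\psi(Q(\tilde g_\omega))\Big)\le\frac\rho{10}.
\end{equation}

\smallskip\noindent\textbf{Step 5: Conclusion.}
Fix words with all four properties. For $Q\in\mathcal Q$ put $G(\omega)=Q(g_\omega)$. We claim that
\begin{equation}\label{eq:claim}
\frac1N\sum_i(G-H)(\omega^i)^2+\E_\omega(G-H)(\omega)^2>(\rho/10)^2 .
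\end{equation}
Otherwise, Step 3 gives $\frac1N\sum_i|G(\omega^i)-\rho|\le\rho/5$ and $\E_\omega|G(\omega)|\le\rho/5$. Then
\[
\frac1N\sum_i\psi(G(\omega^i))-\E_\omega\psi(G(\omega))\ge0.6\rho .
\]
We have $G(\omega)=Q(\tilde g_\omega)$ unless $\omega$ is near a node. By Step 2, this exception covers at most $8Bn=0.08N$ chosen words, and has probability at most $np_0\le0.01$ for a uniform word. Since $0\le\psi\le\rho$, the left side of \eqref{eq:uniform} is at least $0.51\rho$. This contradiction proves \eqref{eq:claim}.

A random rule with $\cond(Q)\le W$ lies in $\mathcal Q$ with probability at least $1/2$. Taking expectations in \eqref{eq:claim}, some $g_\omega$ has mean squared error at least $\rho^2/400$. Since $\so(g_\omega)^2\le m^{-s}$, we obtain $\Err(Q,\mu)\ge cd^s/(Bn)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}(b)]
Use the law \eqref{eq:riesz}. For large constants $C_2,C_3$, let $\eta^2=1/(C_2Lm^{s-1})$, and let $q$ be least with $M=(mq)^s\ge C_3ndL$. For $d\ge d_0$ we have $M\le2^sC_3ndL\le n^2$ and $\eta\ge1/n$.

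\smallskip\noindent\textbf{The moments.}
For fixed $y$, the number $b_{j,I}(y)/\eta$ is a sum of $m^{s-1}$ independent signs. For large $C_2$, the inequalities of Hoeffding and Markov give, with probability at least $0.9$,
\begin{equation}\label{eq:clip}
\sum_{j,I}\|b_{j,I}-\bar b_{j,I}\|^2\le n^{-10}.
\end{equation}
The $h_{\alpha'}$ are orthogonal, with squared norm $q^{1-s}$. For $\alpha=(\alpha',j,I)$, the moment
\[
T_\alpha:=\mu(\varphi_\alpha)=\gamma q^{-1}\langle\bar b_{j,I},h_{\alpha'}\rangle
\]
is therefore within $\gamma n^{-5}$ of $\gamma\eta q^{-s}\varepsilon_\alpha$. So $\varepsilon_\alpha T_\alpha\ge\gamma\eta q^{-s}/2$.

\smallskip\noindent\textbf{The law belongs to $\M$.}
The marginal on $u$ has density at most $(1+1/(2s))^{|u|}$, which gives (M1). Write an additive $g$ as $g'(y)+g''$, where $g''=\sum_{j\in J_s}g_j(x_j)$ and each $g_j$ has mean zero. Given $y$, the variance of $g''$ is at most $\frac54\|g''\|^2$. Its conditional mean is $\sum_{j,I}\lambda_{j,I}\bar b_{j,I}$, where $\lambda_{j,I}=\langle g_j,h_I\rangle$ and $|\lambda|\le\|g''\|$. Regard $\varepsilon$ as an $(mq)^{s-1}\times mq$ matrix. By (T3), with probability at least $0.9$, every $\lambda$ satisfies
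\[
\Big\|\sum_{j,I}\lambda_{j,I}b_{j,I}\Big\|^2=\eta^2q^{1-s}|\varepsilon\lambda|^2\le C|\lambda|^2/L .
\]
Together with \eqref{eq:clip}, this gives $\mu(g''^2)\le2\|g''\|^2$. Since $y$ is uniform, $\mu(g^2)\le(\|g'\|+\sqrt2\|g''\|)^2\le3\|g\|^2$.

\smallskip\noindent\textbf{Counting sign patterns.}
Let $\Phi(x)=(\varphi_\alpha(x))_\alpha\in\mathbb R^M$. Fix the intervals containing the coordinates of $n$ nodes, in one of $q^{nd}$ ways. The entries of $\sum_iw_i\Phi(x_i)$ are then polynomials of degree at most $s+1$ in the $n(d+1)$ variables $w_i$ and $\sin(2\pi qx_{ij})$. By (T4), these vectors have at most $e^{CndL}$ sign patterns in total, with $C$ independent of $C_3$.

A fixed pattern agrees with $\varepsilon$ in more than $3M/4$ places with probability at most $e^{-M/8}$. For large $C_3$ we can thus fix $\varepsilon$ with the two earlier properties such that no pattern does. For all $x_1,\dots,x_n$ we then have
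\begin{equation}\label{eq:dist}
\operatorname{dist}\big(T,\operatorname{span}\{\Phi(x_i)\}_i\big)^2\ge M\gamma^2\eta^2q^{-2s}/16 .
\end{equation}

Finally let $f=\langle X,\Phi\rangle$ with $X$ a standard Gaussian vector. By \eqref{eq:bump}, $\E\so(f)^2\le M$. Condition on the algorithm's randomness and, one at a time, on its observations. The projection of $X$ orthogonal to the queried vectors $\Phi(x_i)$ remains standard Gaussian on that subspace. As $\mu(f)=\langle X,T\rangle$, the conditional mean squared error is at least the left side of \eqref{eq:dist}. Hence $\Err(Q,\mu)\ge c\eta^2q^{-2s}\ge cd^{s-1}/(n^2L^3)$.
\end{proof}

\subsection{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
The flips are commuting isometries that preserve each ANOVA subspace. Hence $\|\Delta_{\pi,\ell}f\|^2=\sum_u\|\Delta_{\pi,\ell}f_u\|^2$. Telescoping within each class gives
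\[
V_\ell\le C\sum_u\ \sum_{\text{distinct }j_1,\dots,j_t\in u}\Big\|\prod_{i\le t}(1-\tau_{j_i,\ell_i})f_u\Big\|^2 .
\]
The modulus of the function inside the norm is invariant under the $t$ flips. Where the $t$ digits are zero, the function is an ordinary mixed difference. By Parseval, its squared norm is at most
\[
C\sum_k|\widehat f_u(k)|^2\prod_{i\le t}\sin^2(\pi k_{j_i}2^{-\ell_i-1}).
\]
The first claim follows from $\sum_{l\ge0}2^l\sin^2(\pi k2^{-l-1})\le C|k|$.

The operator $\Delta_{\pi,\ell}$ is an orthogonal projection that fixes every Haar function occurring in $f_{\pi,\ell}$. The sum of $a_h^2$ over these functions is thus $K(\ell)\|f_{\pi,\ell}\|^2\le K(\ell)V_\ell$. Average over $\pi$ and sum over $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Let $T=\lceil\log_2N\rceil$ and $\delta=1/(T+1)$. Let $\Psi(z)$ list the values $h(z)$ over all $h$ of order at most $s$ with $K(h)\le N$. Then $|\Psi|^2\le R^2:=C(d\log N)^s$.

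Start with $2^TN$ samples and halve $T$ times. To halve $2r$ points, pair them as $(z_i,z_i')$ and apply (T5) to
\[
v_i=\Big(\sqrt{1-\delta}\,e_i,\ \sqrt\delta\,\frac{\Psi(z_i)-\Psi(z_i')}{2R}\Big).
\]
Keep $z_i$ if $\chi_i=1$, and $z_i'$ otherwise. The average of $g$ changes by the martingale increment $\frac1{2r}\sum_i\chi_i(g(z_i)-g(z_i'))$.

Write $g=g'+g''$, where $g'$ collects the terms with $K(h)\le N$. Each point survives with probability $1/2$. So (T5) bounds the second moment of the increment by
\[
CR^2|a|^2/(\delta r^2)+C\mu(g''^2)/r .
\]
By \eqref{eq:crude}, $\mu(g''^2)\le Cd^s|a|^2/N$, and the initial sample has mean squared error at most $Cd^s|a|^2/N^2$. Summing over $r=N,2N,\dots$ proves the error bound.

By (T5), $\E(\chi_i\pm\chi_j)^2\le2/(1-\delta)$ for $i\ne j$. Two given points therefore survive a step with probability at most $1/(4(1-\delta))$, and all steps with probability at most $e4^{-T}$. List the survivors in random order. Each entry has law $\mu$, and two entries have joint law at most $\frac{eN}{N-1}\,\mu\otimes\mu\le6\,\mu\otimes\mu$.
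\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Fix $\pi$. We may assume that no class is empty, since otherwise $\Omega$ and $f_{\pi,\ell}$ vanish. Expand
\[
F(\xi):=\Delta_{\pi,\ell}f(x(\xi))=\sum_wF_w\xi^w .
\]
This is the part of the polynomial $f(x(\xi))$, of degree at most $s$, that is odd in every class. For uniform $\xi$ the point $x(\xi)$ is uniform, so $\E\sum_wF_w^2\le V_\ell$. For a transversal $u$, the mean of $F_u$ given $(I_j)_{j\in u}$ is $a_h$, where $h=\prod_{j\in u}h_{I_j}$. Each choice of these intervals has probability $1/K$. Therefore
\begin{equation}\label{eq:unbiased}
\E_x\sum_uA_uF_u=\nu(f_{\pi,\ell}).
\end{equation}

\smallskip\noindent\textbf{Lower orders.}
If $t<s$, then $\E_\xi Y=\sum_uA_uF_u$, and (T6) gives $\E_\xi Y^2\le C\sum_uA_u^2\sum_wF_w^2$. For every $x$, (M1) gives $\E_zA_u^2\le\kappa K/n$, where $\E_z$ averages over the samples. There are at most $d^{s-1}$ transversals, and all claims follow.

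\smallskip\noindent\textbf{Top order.}
Let $t=s$ and $K_i=2^{\ell_i}$. Now only transversals $u$ occur in $F$, and $F_u$ depends only on $x_u$. Let $\xi'$ be the signs outside $J_s$. Write $F=\sum_{j\in J_s}\xi_jF_j(\xi')$, and abbreviate $v\cup\{j\}$ to $vj$. Averaging over the signs in $J_s$ only,
\begin{equation}\label{eq:two}
\E Y=\sum_jb_jF_j,\qquad \E Y^2\le\Omega^2\sum_jF_j^2+\Big(\sum_jb_jF_j\Big)^2 .
\end{equation}
The mean of $\sum_jb_jF_j$ over $\xi'$ is $\sum_uA_uF_u$, so \eqref{eq:unbiased} gives the claimed expectation.

\smallskip\noindent\textbf{The first term in \eqref{eq:two}.}
Let $p=4\lceil L\rceil$, so that $d^{1/p}\le n^{1/p}\le2$. Let $A_j=(A_{vj})_v$. By Cauchy--Schwarz and (T6),
\[
\E_{\xi'}\Omega^2\le Cp^{s-1}\max_j|A_j|^2,\qquad
\E_{\xi'}\Omega^2\sum_jF_j^2\le Cp^{s-1}\max_j|A_j|^2\sum_uF_u^2 .
\]
For these two quantities it thus suffices to show, for every transversal $u$, that
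\begin{equation}\label{eq:max}
\E\big[\max_j|A_j|^2\bigm|x_u\big]\le Cp^{s+1}d^{s-1}K/n .
\end{equation}
We have $A_j=K\nu(X_j)$, where $X_j(z)=\big(\prod_{k\in vj}h_{I_k}(z_k)\big)_v$. By (M1), $\mu(|X_j|^2)\le\kappa d^{s-1}/K$. Also $|X_j(z)|^2\le\prod_{i<s}R_i$, where $R_i=\#\{k\in J_i:z_k\in I_k\}$.

Given $z$ and $x_u$, the $R_i$ are independent, and $R_i$ is dominated by $1+\mathrm{Bin}(d,1/K_i)$. So $\|R_i\|_p\le C(d/K_i+p)\le Cpd/\min\{d,K_i\}$. Since $K_s$ is smallest and $K\le nd\le n^s$,
\[
\prod_{i<s}\min\{d,K_i\}\ge\min\{d,K^{1-1/s}\}\ge K/n .
\]
Apply (T7) given $x$, and then take the $L^p$ norm over the coordinates of $x$ outside $u$. This gives
\[
\|A_j\|_p^2\le C\frac{K^2}{n^2}\Big(pn\frac{d^{s-1}}K+p^{s+1}d^{s-1}\frac nK\Big).
\]
The maximum over $j$ costs a factor $d^{2/p}\le4$, which proves \eqref{eq:max}.

\smallskip\noindent\textbf{The second term in \eqref{eq:two}.}
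Condition on the samples, on $\xi'$, and on $x$ outside $J_s$. The products $b_jF_j$ are then independent. The expected variance of their sum is at most $\E\sum_jb_j^2F_j^2$, which is bounded by the first term. The conditional mean of their sum is $(K/K_s)\,\nu(SG)$, where
\[
S(z)=\sum_v\xi^v\prod_{k\in v}h_{I_k}(z_k),\qquad
G=\sum_{v'}\xi^{v'}G_{v'},\qquad G_{v'}=\sum_{j\in J_s}G_{v'j},
\]
\[
G_{v'j}(z_j)=\sum_Ih_I(z_j)\,\E[F_{v'j}\mid x_{v'},\,I_j=I].
\]
The function $G_{v'}$ is additive and is determined by $x_{v'}$. By orthogonality and Jensen's inequality, $\sum_{v'}\E\|G_{v'}\|^2\le V_\ell$. Neither $S$ nor $G$ depends on the samples. With $I_v=\prod_{k\in v}I_k$, (T6) therefore gives
\[
\E\,\nu(SG)^2\le\frac1n\E\,\mu(S^2G^2)\le\frac Cn\sum_{v,v'}\E\,\mu\big(\ind_{I_v}G_{v'}^2\big).
\]
Fix $v'$. If $v$ is disjoint from $v'$, then $I_v$ is independent of $G_{v'}$ and contains a given point with probability $K_s/K$. By (M2), the summand is at most $\kappa(K_s/K)\E\|G_{v'}\|^2$. There are at most $d^{s-1}$ such $v$.

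For the other sets $v$, of which there are at most $sd^{s-2}$, use $G_{v'}^2\le d\sum_jG_{v'j}^2$ and (M1). The summand is at most $d\kappa(K_s/K)\E\|G_{v'}\|^2$. In total,
\[
(K/K_s)^2\,\E\,\nu(SG)^2\le Cd^{s-1}KV_\ell/n .
\]
Averaging over $\pi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}(a)]
First take any $n\ge d$. For each shape with $K(\ell)\le nd$, let $\bar Y_\ell$ be the average of $n$ runs of $\mathsf{Correct}$. All runs are independent given the samples. Set
\[
Q(f)=\mu_n(f)+\sum_{K(\ell)\le nd}\bar Y_\ell/p_\ell .
\]
Given the samples, $Q(f)$ has mean $\mu(f)-\nu(g)$, where $g=\sum_{K(h)>nd}a_hh$. By \eqref{eq:crude} and Lemma~\ref{lem:haar},
\[
\E\nu(g)^2\le Cd^s\|g\|^2/n\le Cd^{s-1}\so(f)^2/n^2 .
\]
By Lemmas~\ref{lem:correct} and~\ref{lem:haar}, the expected conditional variance is at most $CL^{2s}d^{s-1}\so(f)^2/n^2$.

There are at most $CL^s$ shapes. So the rule has at most $CnL^s$ nodes, and $\cond(Q)\le CL^{2s}d^{s/2}$. Given a budget of $n\ge d^s$ nodes, run the construction with $\lfloor n/(CL^s)\rfloor\ge d$ in place of $n$. This multiplies the error bound by at most $CL^{2s}$.
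\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
For a pair $u=\{j,k\}$, put $P_u=\Delta_{\pi,\ell}f_u$. This function has mean zero in each variable, is odd under each of its two flips, and vanishes unless $u$ is a transversal. Also $\sum_u\|P_u\|^2\le V_\ell$. Since $\Delta_{\pi,\ell}$ annihilates $\F_1$, we have $Y=Y_0+Y_1$, where
\[
Y_0=B\sum_uX_u,\qquad X_u=\sum_\beta\ind\{\beta_j=\beta_k=\beta\}P_u(x^\beta),
\]
\[
Y_1=B\sum_{\beta\ne\beta'}\epsilon_\beta\epsilon_{\beta'}U_{\beta\beta'},\qquad
U_{\beta\beta'}=\sum_{j\in J_1,\,k\in J_2}\ind\{\beta_j=\beta,\ \beta_k=\beta'\}P_{jk}(x_j^\beta,x_k^{\beta'}).
\]
The random signs give $\E[Y_1\mid z]=0$. Given $z$ and $\pi$, the mean of $\sum_uP_u(x^\beta)$ is $f_{\pi,\ell}(z^\beta)$. This proves the formula for $\E[Y\mid z]$.

Condition on $z$, and let $r_u^2=\frac1B\sum_\beta\E P_u(x^\beta)^2$. Then $\E X_u^2=r_u^2/B$ and $|\E X_u|\le r_u/B$. If $|u\cap u'|=1$, then $|\E X_uX_{u'}|\le r_ur_{u'}/B^2$. Disjoint pairs give independent terms. Thus
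\[
\operatorname{Var}(Y_0\mid z)\le(B+4d)\sum_ur_u^2 .
\]
Resampling inside intervals preserves (M1), so $\E\sum_ur_u^2\le\kappa V_\ell$.

For $Y_1$, fix $\pi$. For mean-zero functions $g_j$, conditioning on $z^\beta$ and applying (M2) to the mean and (M1) to the variance gives
\[
\E\Big(\sum_j\ind\{\beta_j=\beta\}g_j(x_j^\beta)\Big)^2\le\Big(\frac\kappa{B^2}+\frac\kappa B\Big)\sum_j\|g_j\|^2 .
\]
At the cost of a factor $6$, we may bound $\E U_{\beta\beta'}^2$ with $z^\beta$ and $z^{\beta'}$ independent. Applying the last display once in each class gives $\E U_{\beta\beta'}^2\le6(2\kappa/B)^2V_\ell$. Products of distinct pairs of signs are orthogonal, so $\E Y_1^2\le CB^2V_\ell\le CdV_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
The lower bound follows from Theorem~\ref{thm:stable} if $W\le c\sqrt d\,L^{-3/2}$, and from Theorem~\ref{thm:signed}(b) otherwise.

For the upper bound, first take any $n\ge d$ and an integer $1\le B\le\sqrt d$. Put $K_0=nB^2/d$. Call a shape \emph{coarse} if $K(\ell)\le K_0$, and \emph{fine} if it has order $2$ and $K_0<K(\ell)\le nd$. Write $f=f_\emptyset+f_{\rm coarse}+f_{\rm fine}+f_{\rm rest}$ accordingly.

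Take $Z$ from Lemma~\ref{lem:halve} with $N=nB$, and cut it into $n$ groups of size $B$. For coarse $\ell$, let $\bar Y_\ell$ be as in the proof of Theorem~\ref{thm:signed}(a). For fine $\ell$, let $\bar Y_\ell'$ be the average of $\mathsf{Splice}$ over the $n$ groups. Let $\bar Y''_\ell$ be the average of $\mathsf{Splice}$, with $B=1$, over the samples $z_1,\dots,z_n$. All runs are conditionally independent. Set
\[
Q(f)=\mu_n(f)+\sum_{\ell\text{ coarse}}\bar Y_\ell/p_\ell+\sum_{\ell\text{ fine}}(\bar Y'_\ell-\bar Y''_\ell)/p_\ell .
\]
Let $\so(f)\le1$. Given $Z$ and the samples, the mean of $Q(f)-\mu(f)$ is
\[
(\mu_Z-\mu)(f_{\rm fine})-\nu(f_{\rm rest}).
\]
By Lemma~\ref{lem:halve}, the first term has second moment at most $CL^3d^2/(nB)^2$. Applying \eqref{eq:crude} separately to the two orders gives
\[
\E\nu(f_{\rm rest})^2\le\frac Cn\Big(\frac d{K_0}+\frac{d^2}{nd}\Big)\le\frac{Cd^2}{(nB)^2}.
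\]
By Lemmas~\ref{lem:haar}, \ref{lem:correct} and~\ref{lem:splice}, the expected conditional variance is at most
\[
\frac{CL^4d}{n^2}+\frac{Cd}{nK_0}\le\frac{CL^4d^2}{(nB)^2}.
\]

On coarse shapes, $\E|\Omega|\le CL^2\sqrt{dK_0/n}=CL^2B$. Hence $\cond(Q)\le C_4L^4B$ for a constant $C_4$. The rule has at most $CnL^2$ nodes. Rescaling $n$ as before gives an $n$-node rule with $\Err\le CL^8d^2/(nB)^2$.

If $W\ge C_4L^4$, choose $B=\lfloor\min\{\sqrt d,\,W/(C_4L^4)\}\rfloor$. Otherwise Proposition~\ref{prop:base} already gives the stated bound.
\end{proof}

\end{document}
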